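\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{fact}[thm]{Fact}
\newtheorem{claim}[thm]{Claim}
\newtheorem{exam}[thm]{Example}
\newtheorem{ques}[thm]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\sep}{\mathsf{separate}}
\newcommand{\low}{\mathsf{low}}
\newcommand{\find}{\mathsf{findPoint}}

\title{On the Verification of Strong Nash Equilibrium with a\\ Constant Number of Agents: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A \emph{strong Nash equilibrium} (SNE) is a strategy profile from which no coalition can deviate to the strict benefit of all its members. Gatti, Rocco, and Sandholm showed that, in strategic--form games with a constant number of agents and rational payoffs, verifying whether a rational strategy profile is an SNE is in~$\mathcal{P}$. Their proof rests on a decision procedure for the first--order theory of the reals. In this paper, we give a short proof of the same theorem that needs no such procedure. We find a profitable deviation one probability at a time, each time by solving a linear system and separating the roots of a univariate polynomial. Under the same assumptions, the method also verifies weak and strong Pareto efficiency.
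\end{abstract}

\section{Introduction}

Checking a proposed solution is the most basic computational task attached to a solution concept. For \emph{Nash equilibrium} (NE) it is immediate, since only pure deviations matter. For \emph{strong Nash equilibrium} (SNE)~\cite{aumann}, which must also withstand coalitions, it is not. A coalition may profit only by randomizing and, as its members randomize independently, its profitable deviations form a non--convex set cut out by polynomial inequalities.

Gatti, Rocco, and Sandholm~\cite{grs} proved that SNE verification is nevertheless in~$\mathcal{P}$ when the number of agents is constant and the data are rational. They reduce it to a minmax problem with a fictitious agent and apply a theorem of Hansen et al.~\cite{hhms}. That theorem combines the small supports of Shapley and Snow~\cite{shapley} with Renegar's decision procedure for the reals~\cite{renegar}. The later treatment in~\cite{berthelsen} builds on the same reduction.

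Nearly all the work is done inside the decision procedure. It deforms the system, proves that the deformed system has finitely many critical points, computes a multivariate resultant, passes to the limit, and determines signs at algebraic points (see~\cite{vorobjov} for an exposition, and~\cite{meiburg} for a recent deformation--based approach). The lightest substitute we know is the cylindrical decomposition for strict inequalities of McCallum~\cite{mccallum} and Strzebo\'nski~\cite{strzebonski}. It still needs square--free parts and iterated resultants of multivariate polynomials, together with the theory of how their roots vary over a cell.

We show that all of this can be avoided. Our contributions, for a constant number of agents and rational data, are the following.
\begin{itemize}
\item \emph{Verification of SNE}. We prove that verifying weak Pareto efficiency, and hence verifying an SNE, is in~$\mathcal{P}$ (Theorems~3.3 and~3.4 of~\cite{grs}). The proof has one algebraic step, a dimension count, and one analytic step, the maximization of a function on a compact set. Besides Gaussian elimination, we quote only Carath\'eodory's theorem and root isolation in one variable. No genericity assumption, perturbation, resultant, or arithmetic with algebraic numbers is involved.
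\item \emph{Strong Pareto efficiency}. We derive the remaining verification theorem of~\cite{grs}, their Theorem~3.5, from the same two steps. This part is not needed for SNE.
\end{itemize}

Several ingredients are borrowed. The enumeration of small supports is from~\cite{hhms,grs}. Maximizing the product of the constraints is the standard way to reach a point of a semialgebraic region~\cite{renegar,breiding}; for a coalition, it is a variant of Nash's bargaining product~\cite{nash}. Our maximizers are those of the logarithmic barrier method~\cite{fiacco}, whose paths are studied algebraically in~\cite{deloera,basumn}. The dimension count is the classical proof of algebraic dependence (see~\cite{perron} for sharper bounds). Taking a limit by extracting an extreme coefficient is also standard~\cite{renegar}, and branching on rational numbers between roots is as in~\cite{mccallum,strzebonski}. What we have not found in earlier work is the way they are combined: \emph{any} non--zero polynomial relation between one coordinate and the gradient of the barrier displays the extreme values of that coordinate in its leading coefficient. No system of polynomial equations then has to be solved.

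\section{Game--theoretic preliminaries}

We use the notation of~\cite{grs}. A strategic--form game has agents $N=\{1,\ldots,n\}$, and agent~$i$ has a set $A_i$ of at most $m$ actions and a utility array $U_i$, given explicitly. A strategy profile $\y=(\y_1,\ldots,\y_n)$ consists of a probability vector $\y_i=(y_{i,a})_{a\in A_i}$ per agent. The support of $\y_i$ is the set of actions with positive probability. The expected utility of agent~$i$ is
\[
u_i(\y)=\sum_{a_1,\ldots,a_n}U_i(a_1,\ldots,a_n)\,y_{1,a_1}\cdots y_{n,a_n}.
\]
Given the profile $\x$ to be verified, we call $g_i(\y)=u_i(\y)-u_i(\x)$ the \emph{gain} of agent~$i$, and we write $g=(g_1,\ldots,g_n)$. Profile $\x$ is:
\begin{itemize}
\item \emph{weakly Pareto efficient} if no $\y$ makes all the gains positive;
\item \emph{strongly Pareto efficient} if no $\y$ makes all the gains non--negative and one of them positive;
\item an \emph{SNE} if, for every non--empty $B\subseteq N$, profile $(\x_i)_{i\in B}$ is weakly Pareto efficient in the game among the agents of $B$ in which each $j\notin B$ is held to $\x_j$.
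\end{itemize}
Rational numbers are written in binary, and time is measured in bit operations. We rely on two textbook facts.

\begin{fact}[Carath\'eodory; see~\cite{schrijver}, Chapter~7]\label{fact:cara}
A non--negative combination of finitely many vectors of $\R^n$ is also a non--negative combination of at most $n$ of them.
\end{fact}

\begin{fact}[Root isolation; see~\cite{collins} or~\cite{bpr}, Chapter~10]\label{fact:roots}
Given a non--zero $q\in\Q[t]$, one can compute in polynomial time a set $\sep(q)$ of at most $\deg q$ rational numbers that has an element strictly between any two distinct real roots of $q$.
\end{fact}

\noindent The set in Fact~\ref{fact:roots} is obtained by bisection, counting roots with Sturm's theorem.

\section{SNE verification}

The core of the problem is to find a point in a bounded set defined by strict polynomial inequalities. We start with an example of the method.

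\begin{exam}
Consider the disc $P>0$, where $P=1-z_1^2-z_2^2$. The three functions $t=z_1$, $w_1=\partial_1P/P$, and $w_2=\partial_2P/P$ depend on only two variables, so they satisfy a polynomial relation. One such relation is
\[
(t^2-1)\,w_1^2-2t\,w_1+t^2w_2^2=0.
\]
The coefficient of the top power of $w_1$ vanishes at $t=\pm1$, which are the extreme values of $z_1$ on the disc. Fixing $z_1$ to a rational number between these roots leaves a feasible problem with one variable fewer.
\end{exam}

We now show that this always works, beginning with the grand coalition.

\begin{thm}\label{thm:weak}
Let $n$ be constant. For $n$--agent games with rational payoffs, deciding whether a rational strategy profile $\x$ is weakly Pareto efficient is in~$\mathcal{P}$. If $\x$ is not, a rational profile with positive gain for every agent can be found in polynomial time.
\end{thm}

\noindent\emph{Proof}. We proceed in four steps:
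\begin{itemize}
\item (\emph{Step 1}) we reduce the problem to systems of strict inequalities in a constant number of variables;
\item (\emph{Step 2}) we compute a relation like the one in the example;
\item (\emph{Step 3}) we show that its leading coefficient locates the first variable;
\item (\emph{Step 4}) we fix that variable and recurse.
\end{itemize}

\emph{Step 1}. Let $\y$ be a profile with $g(\y)\neq0$, and let $j$ be an agent. Then
\[
g(\y)=\sum_{a\in A_j}y_{j,a}\,g(a,\y_{-j})\in\R^n,
\]
where $(a,\y_{-j})$ is $\y$ with agent~$j$ playing action $a$. By Fact~\ref{fact:cara}, we can replace the $y_{j,a}$ with non--negative weights, at most $n$ of them non--zero, without changing the sum. The new weights are not all zero, since $g(\y)\neq0$. Normalizing them gives a strategy for $j$ and multiplies $g(\y)$ by a positive number. Doing this for each agent in turn, we obtain supports of size at most $n$, and every gain keeps its sign.

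We can therefore enumerate the at most $m^{n^2}$ tuples $(S_1,\ldots,S_n)$ with $S_i\subseteq A_i$ and $1\le|S_i|\le n$. For each tuple, take as variables $z=(z_1,\ldots,z_d)$ the probabilities of all but one action of each $S_i$. The remaining action of $S_i$ receives one minus the sum of the others. Let $f_1,\ldots,f_s$ list the probabilities of all the actions in the $S_i$ and the $n$ gains, written as polynomials in $z$. They are computable in polynomial time and have degree at most $n$, with $d\le n(n-1)$ and $s\le n^2+n$. The profiles with these supports in which every agent gains are the points of the bounded open set
\begin{equation}\label{eq:omega}
\Omega=\{z\in\R^d: f_1(z)>0,\ldots,f_s(z)>0\}.
\end{equation}
It remains to solve the following problem in polynomial time: given rational polynomials for which the set~(\ref{eq:omega}) is bounded, with $d$, $s$, and the degrees at most a constant, find a rational point of $\Omega$ or report that $\Omega$ is empty.

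\medskip
\emph{Step 2}. Any $d+1$ rational functions of $d$ variables satisfy a relation, and linear algebra finds one.

\begin{claim}\label{claim:relation}
Fix $d,D\ge1$. Given $P,p_0,\ldots,p_d\in\Q[z_1,\ldots,z_d]$ of degree at most $D$, with $P\neq0$, one can compute in polynomial time a non--zero rational polynomial $Q$, of degree bounded in terms of $d$ and $D$, such that $Q(p_0/P,\ldots,p_d/P)=0$ wherever $P$ does not vanish.
\end{claim}

\noindent Let $E=2(d+1)D$ and $K=E^d+1$, and consider the $K^{d+1}$ polynomials
\[
M_\alpha=\prod_{k=0}^{d}p_k^{\alpha_k}P^{K-\alpha_k},\qquad \alpha\in\{0,\ldots,K-1\}^{d+1}.
\]
Each has degree less than $EK$, so they lie in a space of dimension at most $(EK)^d<K^{d+1}$. Hence $\sum_\alpha c_\alpha M_\alpha=0$ for some rational numbers $c_\alpha$, not all zero. We find them by solving a linear system of constant size. Dividing by $P^{(d+1)K}$ shows that the polynomial $Q$ with coefficients $c_\alpha$ is as claimed.

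\medskip
\emph{Step 3}. Let $P=f_1\cdots f_s$. For $w=(w_1,\ldots,w_d)$, write $w^\alpha=w_1^{\alpha_1}\cdots w_d^{\alpha_d}$.

\begin{claim}\label{claim:ends}
Let $f_1,\ldots,f_s$ be real polynomials such that $\Omega$ is bounded. Let $Q(t,w)=\sum_\alpha q_\alpha(t)\,w^\alpha$ be a polynomial of degree at most $\ell$ in $w_1$ such that $Q(z_1,\nabla P/P)=0$ on $\Omega$. Then each connected component of $\Omega$ projects on the first coordinate to a non--empty open interval $(a,b)$, and $q_\alpha(a)=q_\alpha(b)=0$ whenever $\alpha_1=\ell$.
\end{claim}

\noindent A component $C$ is open, connected, and bounded, so its projection is an interval $(a,b)$. We have $P>0$ on $C$. We also have $P=0$ on the boundary of $C$, because a boundary point satisfies every $f_j\ge0$ but is not in $\Omega$. Thus, for every $w\in\R^d$, the maximum of
\[
P(z)\exp(-w\cdot z)
\]
over the compact set $\overline{C}$ is attained at a point of $C$. The gradient vanishes at this point, that is, $\nabla P/P=w$. Calling $t(w)\in(a,b)$ its first coordinate, we obtain
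\begin{equation}\label{eq:all}
Q(t(w),w)=0\qquad\text{for every } w\in\R^d.
\end{equation}

Now fix $w_2,\ldots,w_d$. Let $H(z)=P(z)\exp(-\sum_{k\ge2}w_kz_k)$, and let $H^*$ be its maximum over $\overline{C}$. Comparing the maximizer with any $z\in C$ gives $H(z)\exp(-w_1z_1)\le H^*\exp(-w_1t(w))$, that is,
\[
w_1\,(t(w)-z_1)\le\log\bigl(H^*/H(z)\bigr).
\]
The right--hand side does not depend on $w_1$, and $z_1$ can be any point of $(a,b)$. Therefore $t(w)\to a$ as $w_1\to+\infty$, and $t(w)\to b$ as $w_1\to-\infty$. Dividing~(\ref{eq:all}) by $w_1^\ell$ and taking these two limits yields
\[
\sum_{\alpha:\,\alpha_1=\ell}q_\alpha(t)\,w_2^{\alpha_2}\cdots w_d^{\alpha_d}=0\qquad\text{for } t=a \text{ and } t=b.
\]
Since $w_2,\ldots,w_d$ are arbitrary, each of these coefficients $q_\alpha(t)$ is zero. This proves the claim.

\medskip
\emph{Step 4}. If $d=0$, we check the signs of the constants $f_j$. If $P$ is the zero polynomial, then $\Omega$ is empty. Otherwise, we apply Claim~\ref{claim:relation} with $p_0=z_1P$ and $p_k=\partial_kP$, obtaining a non--zero $Q=\sum_\alpha q_\alpha(t)w^\alpha$ with $Q(z_1,\nabla P/P)=0$ on $\Omega$. Among its non--zero coefficients $q_\alpha$, let $q$ be one with the largest $\alpha_1$. For each $\tau\in\sep(q)$, we substitute $z_1=\tau$ and recurse on the resulting system, whose solution set is again bounded.

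Any point found in this way is rational and belongs to $\Omega$. Conversely, suppose that $\Omega$ has a component $C$. By Claim~\ref{claim:ends}, $C$ projects to an interval $(a,b)$ between two distinct roots of $q$. Some $\tau\in\sep(q)$ lies in this interval, so the system with $z_1=\tau$ is feasible, and by induction a point is found.

Substitution does not raise degrees, so the recursion has constant branching, as well as constant depth. Each call does work polynomial in the size of its own input. Hence the total time is polynomial.\hfill$\Box$

\medskip
Algorithm~\ref{alg:find} summarizes Steps~2--4.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\IF{$d=0$}
  \RETURN the empty tuple if every $f_j>0$, and $\mathsf{false}$ otherwise
\ENDIF
\STATE $P\longleftarrow f_1\cdots f_s$
\IF{$P$ is the zero polynomial}
  \RETURN $\mathsf{false}$
\ENDIF
\STATE $Q\longleftarrow$ a non--zero relation $\sum_\alpha q_\alpha(t)w^\alpha$ between $t=z_1$ and $w=\nabla P/P$
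\STATE $q\longleftarrow$ a non--zero $q_\alpha$ with the largest $\alpha_1$
\FORALL{$\tau\in\sep(q)$}
  \STATE $z'\longleftarrow\find(f_1(\tau,\cdot),\ldots,f_s(\tau,\cdot))$
  \IF{$z'\neq\mathsf{false}$}
    \RETURN $(\tau,z')$
  \ENDIF
\ENDFOR
\RETURN $\mathsf{false}$
\end{algorithmic}
\caption{$\find(f_1,\ldots,f_s)$}
\label{alg:find}
\end{algorithm}

The main theorem follows at once.

\begin{thm}\label{thm:sne}
Let $n$ be constant. For $n$--agent games with rational payoffs, deciding whether a rational strategy profile $\x$ is an SNE is in~$\mathcal{P}$.
\end{thm}

\noindent\emph{Proof}. For each of the $2^n-1$ non--empty coalitions $B$, average the utility arrays of its members over the strategies $\x_j$ with $j\notin B$. This produces, in polynomial time, a rational game with $|B|\le n$ agents. Apply Theorem~\ref{thm:weak} to $(\x_i)_{i\in B}$ in that game. The singleton coalitions account for the NE conditions.\hfill$\Box$

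\medskip
These proofs use nothing about the numbers $u_i(\x)$ except that they are rational. Adding a rational $\varepsilon>0$ to some or all of them lets us test for deviations in which those agents gain more than $\varepsilon$ and the other members of the coalition gain strictly. This covers the verification of approximate SNEs.

Finally, we turn to strong Pareto efficiency, where the inequalities are not all strict. Here, and only here, we use a perturbation.

\begin{thm}\label{thm:strong}
Let $n$ be constant. For $n$--agent games with rational payoffs, deciding whether a rational strategy profile $\x$ is strongly Pareto efficient is in~$\mathcal{P}$.
\end{thm}

\noindent\emph{Proof}. The support reduction in Theorem~\ref{thm:weak} preserves the sign of every gain. So we can fix $(S_1,\ldots,S_n)$, define $f_1,\ldots,f_s$ as before, and let $h$ be the sum of the gains, as a polynomial in $z$. For $\varepsilon\ge0$, let
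\[
F_\varepsilon=\{z: f_j(z)\ge-\varepsilon\text{ for all } j\}.
\]
These sets are compact, because the probabilities are among the $f_j$. We must decide whether $h$ is positive somewhere on $F_0$.

For a non--zero $q\in\Q[t]$, let $\low(q)$ be the least positive element of $\sep(t(t-1)q)$. It lies in $(0,1)$ and is smaller than every positive root of $q$.

\emph{Step 1: a lower bound on the total gain}. For $\varepsilon>0$, consider the bounded set
\[
\Omega_\varepsilon=\{(t,z): t>0,\ h(z)-t>0,\ f_j(z)+\varepsilon>0\text{ for all } j\}.
\]
The product $P$ of its constraints is a non--zero polynomial in the $d+2$ variables $(t,z,\varepsilon)$. Claim~\ref{claim:relation} gives a non--zero relation $\sum_\alpha q_\alpha(t,\varepsilon)w^\alpha$ among the $d+3$ functions $t$, $\varepsilon$, and $w=\nabla_{(t,z)}P/P$. Take a non--zero $q_\alpha$ with the largest $\alpha_1$, and divide it by the largest possible power of $\varepsilon$. Call the result $r(t,\varepsilon)$. Then $r(t,0)$ is a non--zero polynomial, and we set $\delta=\low(r(\cdot,0))$.

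Suppose that $F_0\neq\emptyset$ and that $h^*=\max_{F_0}h$ is positive. Let $b_\varepsilon$ be the supremum of $t$ over $\Omega_\varepsilon$. By Claim~\ref{claim:ends}, applied with $\varepsilon$ fixed, $b_\varepsilon$ is a supremum of zeros of $r(\cdot,\varepsilon)$, so $r(b_\varepsilon,\varepsilon)=0$. Moreover, $h^*\le b_\varepsilon\le\max_{F_\varepsilon}h$, so compactness gives $b_\varepsilon\to h^*$ as $\varepsilon\to0$. Hence $r(h^*,0)=0$, and so $h^*>\delta$. Setting $f_0=h-\delta$, we conclude that $h$ is positive somewhere on $F_0$ if and only if the system
\begin{equation}\label{eq:closed}
f_0\ge0,\quad f_1\ge0,\quad\ldots,\quad f_s\ge0
\end{equation}
is feasible.

\emph{Step 2: making the inequalities strict}. Consider the bounded set
\[
\Omega'=\{(t,z): t>0,\ 1-t>0,\ f_j(z)+t>0\text{ for } j=0,\ldots,s\}.
\]
Compute its polynomial $q$ as in Algorithm~\ref{alg:find}, with $t$ as the first coordinate, and let $\eta=\low(q)$. We show that~(\ref{eq:closed}) is feasible if and only if the strict system $f_j+\eta>0$, $j=0,\ldots,s$, is feasible. Algorithm~\ref{alg:find} decides the latter.

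A solution of~(\ref{eq:closed}) clearly solves the strict system. Conversely, if $z$ solves the strict system, then $(\eta,z)\in\Omega'$. By Claim~\ref{claim:ends}, the projection of its component has a left endpoint in $[0,\eta)$ that is a root of $q$. By the choice of $\eta$, this endpoint is~$0$. So $\Omega'$ contains a sequence of points with $t\to0$, and any limit point of their $z$--parts solves~(\ref{eq:closed}).

Both steps make a constant number of polynomial--time calls, on inputs of constant degree and dimension.\hfill$\Box$

\section{Conclusions and future work}

We gave an elementary proof that, with a constant number of agents and rational data, verifying an SNE is in~$\mathcal{P}$, and likewise for weak and strong Pareto efficiency. A dimension count and a maximization on a compact set take the place of the decision procedure for the reals.

Our gain is in simplicity and not in speed. We enumerate at most $m^{n^2}$ support profiles, essentially as in~\cite{grs}, but the bound on the size of our linear systems is $n^{O(n^4)}$, against the factor $n^{O(n^2)}$ in the running time given there. Also, our results concern verification only. They do not place the existence of an SNE in $\mathcal{NP}$, as is stated in~\cite{grs}: Berthelsen and Hansen~\cite{berthelsen} pointed out that an SNE may be irrational or require exponentially many bits, and proved that deciding existence is $\exists\R$--complete with three or more agents.

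We close with a question.

\begin{ques}
Can the multilinearity of the gains be used to find smaller relations, so that Algorithm~\ref{alg:find} matches the dependence on $n$ obtained in~\cite{grs}?
\end{ques}

\begin{thebibliography}{99}

\bibitem{aumann}
R.~J. Aumann. Acceptable points in general cooperative $n$-person games. In \emph{Contributions to the Theory of Games IV}, pages 287--324. Princeton University Press, 1959.

\bibitem{basumn}
S.~Basu and A.~Mohammad-Nezhad. On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565, 2025.

\bibitem{bpr}
S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{berthelsen}
M.~L.~T. Berthelsen and K.~A. Hansen. On the computational complexity of decision problems about multi-player Nash equilibria. arXiv:2001.05196, 2020.

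\bibitem{breiding}
P.~Breiding, B.~Sturmfels, and K.~Wang. Computing arrangements of hypersurfaces. arXiv:2409.09622, 2024.

\bibitem{collins}
G.~E. Collins and R.~Loos. Real zeros of polynomials. In \emph{Computer Algebra: Symbolic and Algebraic Computation}, pages 83--94. Springer, 1982.

\bibitem{deloera}
J.~A. De~Loera, B.~Sturmfels, and C.~Vinzant. The central curve in linear programming. arXiv:1012.3978, 2010.

\bibitem{fiacco}
A.~V. Fiacco and G.~P. McCormick. \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.

\bibitem{grs}
N.~Gatti, M.~Rocco, and T.~Sandholm. On the verification and computation of strong Nash equilibrium. In \emph{AAMAS}, 2013. Extended version: arXiv:1711.06318, 2017.

\bibitem{hhms}
K.~A. Hansen, T.~D. Hansen, P.~B. Miltersen, and T.~B. S{\o}rensen. Approximability and parameterized complexity of minmax values. In \emph{WINE}, 2008. arXiv:0806.4344.

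\bibitem{mccallum}
S.~McCallum. Solving polynomial strict inequalities using cylindrical algebraic decomposition. \emph{The Computer Journal}, 36(5):432--438, 1993.

\bibitem{meiburg}
A.~Meiburg. $\exists\R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

\bibitem{nash}
J.~F. Nash. The bargaining problem. \emph{Econometrica}, 18(2):155--162, 1950.

\bibitem{perron}
O.~Perron. \emph{Algebra I: Die Grundlagen}. De Gruyter, 1927.

\bibitem{renegar}
J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. \emph{Journal of Symbolic Computation}, 13(3):255--352, 1992.

\bibitem{schrijver}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{shapley}
L.~S. Shapley and R.~N. Snow. Basic solutions of discrete games. In \emph{Contributions to the Theory of Games I}, pages 27--35. Princeton University Press, 1950.

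\bibitem{strzebonski}
A.~Strzebo\'nski. An algorithm for systems of strong polynomial inequalities. \emph{The Mathematica Journal}, 4(4):74--77, 1994.

\bibitem{vorobjov}
N.~Vorobjov. Lecture notes on complexity of quantifier elimination over the reals. arXiv:2112.00456, 2021.

\end{thebibliography}

\end{document}
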